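# Learning Without a Channel Ranking: Optimal Regret for Contextual Unimodal Bandits With Hidden Context Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contextual unimodal multi-armed bandits (MABs) speed up resource allocation by passing information between neighboring contexts, such as channels of similar quality. This presumes that the contexts have been ranked. We ask what the structure is worth when the ranking is hidden. For $X$ contexts, $A$ arms and $T$ rounds, we prove that the minimax regret is, up to logarithmic factors,**

$$\min\Big\{T,\ \sqrt{XAT},\ \sqrt{P(X+A)T}+A^{1/3}T^{2/3}\Big\},$$

**where $P$ is the number of distinct contexts at which the arms peak. With unrestricted $P$, joint unimodality gives no worst-case gain. When rewards are monotone in a hidden channel quality, $P=1$, and the ranking is unnecessary for up to $A^{2/3}T^{1/3}$ channels. One algorithm attains the bound for every $P$ under adversarial context arrivals, without knowing $P$ or estimating the ranking. We also obtain gap-dependent bounds and the rates for hidden partial orders, all tight up to logarithmic factors.**

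***Index Terms*—Contextual MAB, unimodal MAB, rate selection, seriation, regret bounds.**

## I. Introduction

A transmitter that is assigned many different channels must learn a good rate for each. Qureshi and Tekin [1] observed that the expected reward in such problems is unimodal in both the arm (the rate) and the context (the channel). Their algorithm, CUL, tightens confidence bounds at one context using observations from its neighbors. It must be told which contexts are neighbors, so their multi-user application assumes that a ranking phase has already taken place.

We ask whether that phase is needed. Without it, contexts are arbitrary labels, and no two need have the same expected rewards. Learning separately for each context costs order $\sqrt{XAT}$ in the worst case, even with unimodal arms. The regret then becomes sublinear only after about $XA$ rounds.

We show that about $X+A$ rounds suffice when rewards are monotone in a hidden order. The reason is that, for each reward level, a single arm reaches that level at every context where any arm does. Contexts can therefore exchange information through the level they are trying to reach. Our algorithm, *Urn-based Level Search* (ULS), lets each context search for its own optimal reward while drawing candidate arms from urns shared by level.

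Our contributions are the following.

- We determine the minimax regret under a hidden ranking, up to logarithmic factors. The result also covers contexts that form $w$ separate hidden lists.
- We show that ULS attains this regret given only $A$ and $T$. It also has a polylogarithmic gap-dependent bound that is additive in $X$ and $A$, with a matching lower bound.
- For rewards that are monotone in a hidden partial order of known width, we obtain the optimal rate without any unimodality in the arms.

Section II reviews related work. Sections III and IV give the model and its applications. Section V describes ULS, Section VI analyzes it, and Section VII removes unimodality in the arms. Section VIII concludes.

## II. Related Work

### A. Unimodal and Monotone Bandits

Unimodality removes the number of arms from the asymptotic regret [2], [3], and CUL [1] extends this approach to ranked contexts. For monotone rewards with observed covariates, Chatterjee and Sen [4] and Dey *et al.* [5] obtain the optimal exponent of $T$. The latter also prove an $\Omega(A^{1/3}T^{2/3})$ lower bound, so the necessity of that term is known in their setting. Here we show that it remains attainable when contexts carry no order information.

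### B. Hidden Orders

Statistical seriation [6] estimates a noisy matrix whose columns are unimodal or monotone after an unknown permutation of the rows. Active ranking [7] recovers such a permutation by adaptive sampling. We use the same shape constraints, but minimize regret and cannot choose the row. In latent order bandits [8], the orders are on the arms and come from a known collection.

### C. Sharing Among Unlabeled Contexts

The closest regret bounds concern context-lumpable bandits, whose reward matrix has only $r$ distinct rows. Improving on Lee *et al.* [9], Lu and Zhang [10] obtain $\tilde O(\sqrt{r(X+A)T})$ regret for i.i.d. contexts and known $r$. Azizi *et al.* [11] study tasks that share a small set of optimal arms.

In our model, all rows and all optimal arms can differ, even when $P=1$. Even if rounding to accuracy $\epsilon$ allowed the use of [10] with $r=1/\epsilon$, the result would be $\tilde O((X+A)^{1/3}T^{2/3})$. For $X=T^{1/2}$ and $A=T^{1/4}$, this is $T^{5/6}$, separate learning gives $T^{7/8}$, and the optimal rate proved here is $T^{3/4}$. Table I summarizes the comparison.

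ULS builds on several earlier ideas. Mixing random probes with other users' recommendations is due to Awerbuch *et al.* [12], in a noiseless model. The distance-based sampling rule follows Kleinberg [13], and interval elimination appears in [2]. Sharing arms at several accuracies is used in [9], [10], and [10] stops poor tests early, as we do in Section VII. Our additions are the indexing of shared information by reward level and the counting arguments in Lemmas 2 and 3.

**TABLE I. Comparison With Earlier Work**

| Method | Needs order or covariates | Structure over contexts | Regret |
|---|---|---|---|
| CUL [1] | Yes | Unimodal | $O(\log T)$, instance-dependent |
| [4], [5] | Yes | Monotone | $\tilde O(T^{2/3})$ for fixed $A$ |
| Separate learners | No | None | $\tilde O(\sqrt{XAT})$ |
| [10] | No | $r$ distinct rows | $\tilde O(\sqrt{r(X+A)T})$ |
| ULS | No | Unimodal, $P$ peaks | $\tilde O(\sqrt{P(X+A)T}+A^{1/3}T^{2/3})$ |

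## III. Problem Formulation

### A. The MAB Model

The context set $\mathcal X$ consists of $X$ labels. The arm set is $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. In round $t\le T$, the learner observes $x(t)$, selects $a(t)$, and receives a reward in $[0,1]$ with conditional mean $\mu(x(t),a(t))$. An adversary may choose $x(t)$ using the entire past.

Let $V(x):=\max_a\mu(x,a)$ and $\Delta(x,a):=V(x)-\mu(x,a)$. We call $\mu(x,\cdot)$ a row and $\mu(\cdot,a)$ a column.

### B. Joint Unimodality With Hidden Order

A sequence is *unimodal* if it is nondecreasing up to some position, called a *peak*, and nonincreasing afterwards.

*Definition 1:* For $1\le w\le P$, the class $\mathcal U_{w,P}$ consists of all $\mu$ satisfying two conditions.

1. Every row is unimodal.
2. The contexts can be partitioned into at most $w$ ordered lists, with at most $P$ *marked* contexts in total. Along each list, every column is unimodal with a peak at a marked context.

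The learner knows neither the lists nor the marks. Hiding the context order in the model of [1] gives an instance of $\mathcal U_{1,P}$, where $P\le\min\{X,A\}$ is the number of distinct maximizers $x_a^*=\arg\max_x\mu(x,a)$.

*Definition 2:* The class $\mathcal M_w$ consists of all $\mu$ whose contexts can be partitioned into at most $w$ lists along which every column is nondecreasing. The rows are unrestricted.

By Dilworth's theorem, this is equivalent to monotonicity in some partial order of width at most $w$. Members of $\mathcal M_w$ with unimodal rows belong to $\mathcal U_{w,w}$.

### C. Definition of the Regret

Writing $\Delta_t:=\Delta(x(t),a(t))$, we define

$$R(T):=\sum_{t=1}^T\Delta_t,\qquad R_\epsilon(T):=\sum_{t=1}^T\Delta_t\mathbf 1\{\Delta_t\ge\epsilon\}.$$

The second quantity is a lenient regret [14], and $R(T)\le\epsilon T+R_\epsilon(T)$. The minimax regret of a class is the infimum over policies of the largest $\mathbb E[R(T)]$ over its instances and arrival rules.

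## IV. Resource Allocation Problems With Hidden Order

### A. Rate Selection Over Unranked Channels

In [1, Sec. IV-C], $\mu(x,a)=\kappa_aF_{x,a}$. Here $\kappa_a\in[0,1]$ is the normalized rate, and $F_{x,a}$ is the success probability on channel $x$. This probability increases with the signal-to-noise ratio (SNR), so $w=P=1$. Corollary 1 below gives regret $\tilde O(\sqrt{XT}+A^{1/3}T^{2/3})$ with no ranking phase.

Since $F_{x,a}$ decreases with the rate, keeping only the lowest rate in each window of width $T^{-1/4}$ loses at most $T^{-1/4}$ per round. Running ULS on these rates gives regret $\tilde O(\sqrt{XT}+T^{3/4})$ for any number of rates.

### B. Heterogeneous Propagation Environments

Channels with different fading laws may be incomparable, with one better at low rates and the other at high rates. If the channels come from $w$ families, each ordered by SNR, then $\mu\in\mathcal M_w$. The learner need not know which family a channel belongs to.

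## V. The Learning Algorithm

Let $L:=\lceil\log_2(4AT)\rceil$. A *scale* is a number $g\in\{1/4,1/8,\dots\}$, and its *levels* are $v\in\{0,g,\dots,1-g\}$. Each pair $(g,v)$ has an initially empty urn $U(g,v)$ of balls labeled by arms.

Every context runs its own copy of Algorithm 1, which advances only when that context arrives. The copies share only the urns. Each keeps an interval $I$ of active arms, an incumbent arm $b$, and a level $v$ certified for $b$. We write $\Pi_I(a)$ for the arm of $I$ nearest to $a$.

**Algorithm 1** ULS at context $x$

```
I ← {1,…,A}
for epoch k = 2,3,… do
    δ ← 2^(−k);  v ← 0;  b ← min I
    for g = 1/4, 1/4, 1/8, 1/8, …, δ, δ do        (one stage each)
        repeat at most (g/δ)² times               (one test each)
            a ← Draw(g,v,b)
            put a new ball labeled a in U(g,v)
            if Measure(Π_I(a), g) ≥ v + 3g/2      (the test passes)
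                b ← Π_I(a);  v ← v + g;  end the stage
            else                                  (the test fails)
                remove that ball
    I ← Trim(I,b,δ)
```

The subroutines are as follows.

- **Measure$(a,g)$** plays $a$ at the next $4L/g^2$ arrivals of $x$ and returns the sample mean.
- **Draw$(g,v,b)$** is executed in the first round of a test, after the context is observed. If $U(g,v)$ is nonempty, then with probability $1/2$ it returns the label of a uniformly random ball. Otherwise, it picks $i$ uniformly from $\{1,\dots,L\}$ and returns a uniformly random arm with $|a-b|<2^i$.
- **Trim$(I,b,\delta)$** first sets $y=\mathrm{Measure}(b,\delta)$. On each side of $b$, it starts with $a_{\rm in}=b$ and with $a_{\rm out}$ the first integer outside $I$. Until these are adjacent, it measures a middle arm at scale $\delta$. That arm replaces $a_{\rm in}$ if the result exceeds $y-\delta$, and replaces $a_{\rm out}$ otherwise. The two final values of $a_{\rm in}$ are the new endpoints of $I$.

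A ball enters its urn when the test *starts*. An adversary therefore cannot suppress a good arm by withholding the context that is testing it.

A completed epoch $k$ uses at least $2^k$ arrivals, so every epoch that begins has $k\le L$. Epoch $k$ has at most $2L$ stages and at most $2L$ trimming measurements, each using at most $4L/\delta^2$ arrivals. Hence

$$\text{epoch } k \text{ uses at most } 16L^24^k \text{ arrivals.}\tag{1}$$

Each stage leaves at most one ball, so ULS stores $O(L^2X)$ numbers, compared with about $5XA$ for CUL.

## VI. Regret Analysis of ULS

### A. Preliminaries

A *violation* occurs when, during a measurement at scale $g$, a partial sum of rewards minus their means reaches $2L/g$ in absolute value. By the maximal Azuma–Hoeffding inequality, the measurement starting in a given round has a violation with probability at most $2e^{-2L}\le T^{-2}$. Let $\mathcal E_t$ be the event that no violation occurs before round $t$. Then $\mathbb P(\mathcal E_{T+1})\ge1-1/T$.

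Until the first violation, every measurement at scale $g$ has error less than $g/2$. In particular:

**(F)** A test of an arm with mean at least $v+2g$ cannot fail, and an arm that passes has mean above $v+g$.

A stage *fails* if all its allowed tests fail. A stage of context $x$ at $(g,v)$ is *critical* if

$$v+2g<V(x)\le v+4g.\tag{2}$$

Let $D_g$ count the draws made in critical stages of scale $g$, in rounds $t$ for which $\mathcal E_t$ holds.

A set $S\subseteq\mathcal X$ is a *ladder* if, for every $u$, some single arm has mean above $u$ at all $x\in S$ with $V(x)>u$. Fix a scale $g$ and a partition of $\mathcal X$ into ladders. For a ladder $S$, let $S_v$ be the set of its contexts that satisfy (2). When $S_v$ is nonempty, fix a *witness* arm whose mean exceeds $v+2g$ throughout $S_v$.

Let $B_{S,v}$ be the smallest interval of arms containing

$$\{a:\mu(x,a)\ge v\text{ for some }x\in S_v\}.\tag{3}$$

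It is empty when $S_v$ is empty. Finally, put $W_g:=\sum_{S,v}|B_{S,v}|$.

### B. Main Results

Below, $c$ and $C$ denote positive absolute constants. Define

$$H(\epsilon):=\min\Big\{XA,\ P(X+A)+\frac{wA}{\epsilon}\Big\}.$$

*Theorem 1:* For all $w\le P$, all $\mu\in\mathcal U_{w,P}$, all arrival rules and all $\epsilon\in(0,1]$, ULS satisfies

$$\mathbb E[R_\epsilon(T)]\le CL^4H(\epsilon)/\epsilon.$$

In particular, if all positive gaps are at least $\Delta$, then $\mathbb E[R(T)]\le CL^4H(\Delta)/\Delta$.

*Theorem 2:* For every $\epsilon\in(0,1/16]$ and every policy, there are a Bernoulli instance in $\mathcal U_{w,P}$ and a periodic context sequence such that

$$\mathbb E[R(T)]\ge c\min\{\epsilon T,\ H(\epsilon)/\epsilon\}.$$

The instance can be taken strictly unimodal in both directions, as in [1], with all positive gaps at least $\epsilon$. The lower bound with $P=w$ also holds for $\mathcal M_w$.

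*Corollary 1:* Let

$$\rho:=\min\Big\{T,\ \sqrt{XAT},\ \sqrt{P(X+A)T}+(wA)^{1/3}T^{2/3}\Big\}.$$

The minimax regret of $\mathcal U_{w,P}$ lies between $c\rho$ and $CL^2\rho$. ULS attains the upper bound for all $w$ and $P$ simultaneously.

For $w=1$ and $P=\min\{X,A\}$, we get $\rho=\min\{T,\sqrt{XAT}\}$. Thus, with its order hidden, the full class of [1] is as hard as an unstructured problem.

For $P=w$, the contribution $\sqrt{wAT}$ can be dropped from $\rho$ at the cost of a constant factor. The resulting rate for $w=P=1$ is $\min\{T,\sqrt{XAT},\sqrt{XT}+A^{1/3}T^{2/3}\}$. Family (b) in Section VI-D shows that even a learner given the ranking suffers order $\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}\}$. The ranking therefore saves at most logarithmic factors when $X\le A^{2/3}T^{1/3}$.

### C. Proof of Theorem 1

We use three lemmas. The first concerns a single context.

*Lemma 1:* Until the first violation, the following hold for every context $x$.

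1. The interval $I$ contains every optimal arm, and $\mu(x,\Pi_I(a))\ge\mu(x,a)$ for every $a$.
2. The incumbent satisfies $\mu(x,b)\ge v$.
3. After trimming, every arm of $I$ has mean at least $v-2\delta$.
4. If no critical stage has yet failed in the current epoch, a stage of scale $g$ begins with $V(x)\le v+4g$. If none fails in the whole epoch, the last stage ends with $V(x)\le v+2\delta$.

*Proof:* Part 2 follows from (F).

In Trim, an arm that replaces $a_{\rm out}$ has mean below $y-\delta/2<\mu(x,b)$. By unimodality, neither it nor any arm beyond it is optimal. Hence $I$ retains all optimal arms, and $\Pi_I(a)$ lies between $a$ and an optimal arm. This proves part 1.

An arm that replaces $a_{\rm in}$ has mean above $y-3\delta/2>\mu(x,b)-2\delta$. Both new endpoints thus have mean at least $v-2\delta$, and so does every arm between them. This proves part 3.

For part 4, initially $V(x)-v\le1=4g$. Suppose that a stage begins with $V(x)-v\le4g$. Either this difference is already at most $2g$, or the stage is critical and its success lowers the difference by $g$. After both stages of scale $g$, the difference is at most $2g=4(g/2)$. Induction over the scales finishes the proof. ∎

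The second lemma bounds the exploration of all contexts together. Its term in $X$ does not grow with the number of levels, because each context visits few urns.

*Lemma 2:* For any partition into at most $q$ ladders,

$$\mathbb E[D_g]\le8LW_g+4L^2qX.$$

*Proof:* Fix $(S,v)$ with $S_v\ne\emptyset$. Consider the draws counted by $D_g$ that contexts in $S_v$ make at $(g,v)$. Call such a draw a *hit* if it returns the witness. Let $p_t$ be the probability of a hit given the past and $x(t)$. Whether round $t$ contains a counted draw is determined before the draw is made. Since $p_t>0$ at such rounds, as shown next,

$$\mathbb E[\text{number of these draws}]=\mathbb E\Big[\sum_{t:\ \text{hit at }t}1/p_t\Big].\tag{4}$$

Both the incumbent and the witness lie in $B_{S,v}$, so their distance $d$ satisfies $d+1\le|B_{S,v}|$. For the least $i\ge1$ with $2^i>d$, at most $4(d+1)$ arms satisfy $|a-b|<2^i$. Therefore

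$$1/p_t\le8L|B_{S,v}|.$$

We use this bound for the first hit.

Now suppose that $j\ge1$ hits have occurred. By Lemma 1, each tested an arm with mean above $v+2g$. On $\mathcal E_t$, none of these tests has failed, by (F). All $j$ balls therefore remain in the urn, whether or not their tests have finished.

Let $M_v$ be the total number of stages begun at $(g,v)$ by round $T$. The urn never holds more than $M_v$ balls, so $1/p_t\le2M_v/j$. On every sample path, the sum in (4) is thus at most

$$8L|B_{S,v}|+2M_v\sum_{j=1}^T\frac1j\le8L|B_{S,v}|+2LM_v.$$

Each context begins at most $2L$ stages of scale $g$, so $\sum_vM_v\le2LX$. Summing over $S$ and $v$ proves the lemma. ∎

The third lemma is where joint unimodality enters.

*Lemma 3:* Every $\mu\in\mathcal U_{w,P}$ has a partition into at most $2P$ ladders with

$$W_g\le A(2w/g+10P).$$

Every $\mu$, with no assumptions, has a partition into at most $A$ ladders with $W_g\le2XA$.

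*Proof:* Cut each list immediately after each mark. On each resulting piece, every column is monotone. Let $V^+$ be the maximum of the columns that are nondecreasing on the piece, and $V^-$ the maximum of the others. An empty maximum is $-\infty$.

The set $\{V^+\ge V^-\}$ is a suffix of the piece, and on it $V=V^+$. To see that it is a ladder, take its first context with $V(x)>u$. This context has an optimal arm whose column is nondecreasing, and that arm has mean above $u$ at all later contexts of the piece. Symmetrically, the remaining prefix is a ladder.

On the first and last pieces of a list, all columns move in the same direction, so these pieces need no splitting. A list with $p$ marks therefore gives at most $2p$ ladders, each an interval of the list.

Since rows are unimodal, the set (3) is a union of intervals that all contain the witness. It thus equals $B_{S,v}$. Fix an arm $a$ and count the pairs $(S,v)$ with $a\in B_{S,v}$. For any such pair, $S$ meets the set $J_v:=\{x:\mu(x,a)\ge v\}$, which is an interval in each list. There are two cases.

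- *$S$ is not contained in $J_v$.* For each $v$, at most two ladders per list meet $J_v$ without being contained in it. This gives at most $2w/g$ pairs.
- *$S$ is contained in $J_v$.* Then $\min_SV\ge v$. Since $S_v\neq\emptyset$, also $\min_SV\le v+4g$. For each ladder, at most five levels satisfy both inequalities. This gives at most $10P$ pairs.

Summing over $a$ proves the first claim.

For the second, assign one optimal arm to each context and group contexts by that arm. Each group is a ladder. Each context satisfies (2) for at most two levels, so at most $2X$ of the sets $B_{S,v}$ are nonempty. ∎

We now prove the theorem. Lemmas 2 and 3 give

$$\mathbb E[D_g]\le80L^2H(g).\tag{5}$$

Work on $\mathcal E_{T+1}$. By (1), the first epoch of each context costs at most $256L^2$. We charge each later epoch to the completed epoch before it.

Let that completed epoch have precision $\delta$ and final level $v$. The next epoch uses at most $64L^2/\delta^2$ arrivals and plays only arms in the trimmed interval. By Lemma 1, their gaps are at most $V(x)-v+2\delta$.

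Suppose first that no critical stage failed in the completed epoch. Then these gaps are at most $4\delta$. The next epoch contributes at most $256L^2/\delta$ to $R_\epsilon(T)$, and contributes nothing unless $\delta\ge\epsilon/4$. The sum over such epochs is at most $2048L^2/\epsilon$ per context.

Suppose instead that a critical stage of scale $g$ failed. Since $v$ never decreases within an epoch, the gaps are at most $4g+2\delta\le6g$. The next epoch contributes nothing unless $g\ge\epsilon/6$, and contributes at most

$$\frac{64L^2}{\delta^2}\cdot6g=\frac{384L^2}{g}\Big(\frac g\delta\Big)^2.$$

The failed stage made exactly $(g/\delta)^2$ draws, all counted by $D_g$, and no draw is charged twice.

The complement of $\mathcal E_{T+1}$ contributes at most $1$ in expectation. Altogether,

$$\mathbb E[R_\epsilon(T)]\le1+\frac{2304L^2X}{\epsilon}+384L^2\sum_{g\ge\epsilon/6}\frac{\mathbb E[D_g]}g.$$

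In this sum, $H(g)\le6H(\epsilon)$ and $\sum1/g\le12/\epsilon$. Since $X\le H(\epsilon)$, substituting (5) proves Theorem 1. ∎

### D. Proof of Theorem 2

The following lemma applies the standard change-of-measure argument [15] to several contexts.

*Lemma 4:* Let $\epsilon\le1/16$ and $2\le K\le A$, and let $N$ contexts arrive cyclically. Each context $x$ independently receives a row $\nu_x^{\theta}$ of Bernoulli means in $[1/4,3/4]$, with $\theta=\theta_x$ uniform on $\{1,\dots,K\}$. Suppose that arm $\theta$ exceeds every other arm by at least $\epsilon$ in $\nu_x^\theta$. Suppose also that some reference row $\nu_x^0$ satisfies

$$\sum_{\theta=1}^K\big(\nu_x^\theta(a)-\nu_x^0(a)\big)^2\le2\epsilon^2\quad\text{for every }a.$$

Then every policy has average expected regret at least $\frac14\min\{\epsilon T,NK/(200\epsilon)\}$.

*Proof:* Let $n:=\lfloor K/(100\epsilon^2)\rfloor\ge K/(200\epsilon^2)$. Consider the first $\min\{T,Nn\}$ rounds, in which each context arrives at most $n$ times. Fix an arriving context $x$ and condition on all other rows. Let $\mathbb P_\theta$ be the law of these rounds when $x$ has row $\nu_x^\theta$.

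The Bernoulli divergence satisfies $d(p,p')\le\frac{16}3(p-p')^2$ for $p'\in[1/4,3/4]$. The chain rule then gives

$$\frac1K\sum_{\theta=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{32n\epsilon^2}{3K}<\frac18.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Averaged over $\theta$, the expected fraction of arrivals of $x$ at which arm $\theta$ is played is therefore at most $1/K+1/4\le3/4$. Every other play costs at least $\epsilon$. Summing over $x$ proves the lemma. ∎

We apply the lemma to three families. Contexts that never arrive copy the row of the first context and are placed next to it.

*(a) Two rows.* Take $N=X$, $K=2$ and $\nu_x^0=(\frac12,\frac12,\frac14,\dots,\frac14)$. Obtain $\nu_x^1$ and $\nu_x^2$ by changing the second entry to $\frac12-\epsilon$ and $\frac12+\epsilon$, respectively. Sorting contexts by $\theta_x$ makes every column nondecreasing. Here $NK=2X$.

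*(b) Staircases.* Let $h:=\lfloor1/(4\epsilon)\rfloor$, $N=\min\{X,wh\}$ and $K=A$. Arrange the $N$ contexts in at most $w$ lists of length at most $h$. At position $j\in\{0,\dots,h-1\}$, take the constant reference row $\frac14+2j\epsilon$. Obtain $\nu_x^\theta$ by adding $\epsilon$ to arm $\theta$. Every column increases along these lists, which do not depend on the $\theta_x$ and may be revealed to the learner. Here $NK\ge\min\{XA,wA/(8\epsilon)\}$.

*(c) Many peaks.* For $P\ge4$, let $s:=\lfloor P/2\rfloor$. Take the constant reference row $\frac12$, and again add $\epsilon$ to arm $\theta$. Use either $(N,K)=(X,\min\{A,s\})$ or $(N,K)=(\min\{X,s\},A)$. In both cases at most $s$ distinct rows occur, and sorting by $\theta_x$ makes every column unimodal. The two choices give $NK=\min\{XA,sX\}$ and $NK=\min\{XA,sA\}$.

For $P\le3$, families (a) and (b) already account for the terms $PX$ and $PA$. In every case, some family therefore has $NK\ge cH(\epsilon)$, and Lemma 4 gives the bound. When $P=w$, all three families lie in $\mathcal M_w$, since (c) has at most $w$ distinct rows.

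It remains to make the instances strictly unimodal. Let $\eta>0$ be small. In (a), subtract $\eta\max\{a-2,0\}$ from each entry, and in (b), subtract $\eta|a-\theta_x|$. In both, then add $\eta$ times the context's position in its list.

In (c), choose distinct $\zeta_x\in(0,1/4)$, sort by $z_x:=\theta_x+\zeta_x$, and subtract $\eta|a-z_x|$. Each entry is now the same strictly decreasing function of $|a-z_x|$, and no row or column contains a tie. Every column peaks at the first or last member of a group with equal $\theta_x$. Hence there are at most $2s\le P$ peaks.

These perturbations keep all positive gaps at least $\epsilon$. The expected regret of a fixed policy is continuous in the Bernoulli means, so a sufficiently small $\eta$ loses at most a factor of two. ∎

### E. Proof of Corollary 1

For the upper bound, take $\epsilon=L^2\rho/T$. The claim is trivial if $\epsilon\ge1$. Otherwise, $\rho$ equals its second or third term, and $H(\epsilon)/\epsilon\le2\rho/L^2$ in either case. Apply Theorem 1 to $R(T)\le\epsilon T+R_\epsilon(T)$.

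For the lower bound, take $\epsilon=\rho/(16T)$. Since $\rho^2\le XAT$, we have $XA/\epsilon\ge\rho$. Moreover, either $\rho^2\le4P(X+A)T$ or $\rho^3\le8wAT^2$, so $P(X+A)/\epsilon+wA/\epsilon^2\ge\rho$. Hence $H(\epsilon)/\epsilon\ge\rho$, and Theorem 2 applies. ∎

## VII. Learning Without Unimodality in the Arms

Throughput can be monotone in SNR without being unimodal in the rate. Trimming is then unavailable, and we limit exploration with a parameter $\epsilon\in\{1/4,1/8,\dots\}$. The variant ULS$(\epsilon)$ makes three changes.

1. Epoch $k$ uses $\delta=\max\{\epsilon,2^{-k}\}$, and a stage of scale $g$ allows $2^kg$ tests.
2. A test fails as soon as the running sum of $v+2g-r$ over its rewards $r$ exceeds $2L/g$. It passes if this never happens in its $4L/g^2$ pulls.
3. The interval stays $I=\mathcal A$. In place of trimming, the context plays $b$ for $n_k:=L^22^k/\epsilon$ arrivals.

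*Theorem 3:* For every $\mu\in\mathcal M_w$ and every arrival rule, ULS$(\epsilon)$ satisfies

$$\mathbb E[R(T)]\le C\Big(\epsilon T+\frac{L^5}{\epsilon}\min\Big\{XA,\ wX+\frac{wA}\epsilon\Big\}\Big).$$

Consequently, the minimax regret of $\mathcal M_w$ is, up to logarithmic factors,

$$\rho':=\min\Big\{T,\ \sqrt{XAT},\ \sqrt{wXT}+(wA)^{1/3}T^{2/3}\Big\}.$$

*Proof:* Fact (F) holds for the modified test, $\Pi_I$ is the identity, and every epoch that begins still has $k\le L$. Parts 1, 2 and 4 of Lemma 1, and all of Lemma 2, therefore remain valid.

Work on $\mathcal E_{T+1}$. If a test has played arm $a$ for $n$ pulls, its stopping rule gives

$$n(v+2g-\mu(x,a))\le4L/g+2\le5L/g.$$

Until a critical stage fails in the epoch, $V(x)-v-2g\le2g$. Each such test thus has regret at most $5L/g+2g\cdot4L/g^2=13L/g$. Allowing this amount for every test of epoch $k$ totals at most $26L^22^k=26\epsilon n_k$. If no critical stage fails, the final plays of $b$ cost at most $2\delta n_k\le2\epsilon n_k+2L^2/\epsilon$.

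Now suppose that the first failed critical stage has scale $G$. From then on, $V(x)-v\le4G$. Each remaining round costs at most $4G$ beyond the allowance for tests. The stages use at most $2L\cdot4L2^k/\epsilon=8n_k$ arrivals, so the whole epoch uses at most $9n_k$. The additional regret is at most $36Gn_k$, which is $36L^2/\epsilon$ for each of the $2^kG$ draws in the failed stage.

Since $n_k=2n_{k-1}$, the sum of $n_k$ over all contexts and all epochs that begin is at most $Xn_2+2T$. Hence

$$\mathbb E[R(T)]\le1+56\epsilon T+112L^2X+\frac{2L^3X}\epsilon+\frac{36L^2}\epsilon\sum_{g\ge\epsilon}\mathbb E[D_g].$$

At most $L$ scales are used. Each of the $w$ monotone lists is a ladder, and this partition has $W_g\le wA/g$. Lemma 2 bounds the last sum by $16LwA/\epsilon+4L^3wX$. With the second partition of Lemma 3, it bounds the same sum by $20L^3XA$. This proves the first claim.

If $\rho'>T/4$, the upper bound of order $\rho'$ is trivial. Otherwise, choose $\epsilon$ within a factor of two of $\rho'/T$ to obtain regret $O(L^5\rho')$. The matching lower bound follows from Theorem 2 with $P=w$, as in Section VI-E. ∎

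## VIII. Conclusion

We determined the regret of contextual unimodal bandits with a hidden context order, up to logarithmic factors. The value of the structure depends on how many distinct contexts serve as peaks. With unrestricted peaks, it gives no worst-case gain. With a single peak, as in all three applications of [1], the numbers of contexts and arms enter additively, and the ranking phase can be omitted at an additive cost of $\tilde O(\sqrt{XT})$.

We have not optimized the constants or logarithmic factors, and we have not evaluated ULS experimentally. The sharp logarithmic factors remain open, as does adaptation to an unknown width when the arms are not unimodal.
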